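# How much slower than alternating least squares can incomplete HOOI be near a minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order orthogonal iteration (HOOI) and its version for incomplete data (iHOOI) optimize the core tensor jointly with each factor matrix. Alternating least squares (ALS) optimizes them separately. Xu, who introduced iHOOI, expected it to be at least as fast as ALS. We compare the two methods near nondegenerate local minimizers. They have the same linearization if the observed entries are fitted exactly. In general, the expectation fails for every order $N\ge3$. For any $\eta>0$ there is a tensor, of size depending on $\eta$, on which ALS has local rate at most $\eta$ and iHOOI has local rate at least $1-\eta$.

We also bound the loss at finite accuracy. Count the sweeps needed locally to reduce the error by a factor $\varepsilon=e^{-\ell}$, $\ell\ge1$, and consider problems on which ALS needs at least $\ell$ sweeps. For complete data, the worst-case ratio of the HOOI count to the ALS count is of exact order $N^2\ell^{(N-1)/(N+1)}$. With missing entries, the lower bound persists for suitable sampling patterns, and the upper bound holds for all patterns with the exponent $N/(N+2)$.

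## 1. Introduction

A truncated higher-order singular value decomposition compresses a tensor into a small core and one orthonormal factor per mode. When $\mathcal M\in\mathbb R^{m_1\times\cdots\times m_N}$ is observed only on an index set $\Omega$, Xu [14] computes such a decomposition by solving

$$\min_{\mathcal C,A,\mathcal X}\ f(\mathcal C,A,\mathcal X)=\tfrac12\|\mathcal C\times_1A_1\cdots\times_NA_N-\mathcal X\|_F^2,\quad\text{s.t. } A_n^\top A_n=I_{r_n},\ \ \mathcal P_\Omega(\mathcal X)=\mathcal P_\Omega(\mathcal M).\tag{1.1}$$

He gives two algorithms. One is an ALS method, called ALSaS there. The other is iHOOI, which eliminates $\mathcal C$ and reduces to HOOI [1] on complete data. He proves that limit points of iHOOI are stationary under a singular value gap assumption. In the remark comparing the algorithms, he argues that absorbing the core should make iHOOI no slower than ALS, and he supports this with experiments.

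The expectation is natural, because each iHOOI step minimizes over a larger set than the corresponding ALS step. In this paper we determine how much of it can be made into a theorem about local convergence.

### 1.1. Related work

**HOOI and ALS.** Xu [15] proves that the HOOI subspaces converge if some cluster point has a singular value gap in every mode. Li, Wang and Yang [4] analyze the convergence of HOOI and a second alternating scheme. Xiao and Yang [12] contrast the subproblems of HOOI and classical ALS. We know of no earlier bound on the speed of one method in terms of the other. The local analysis of ALS as a block Gauss–Seidel method is standard [7, 11].

**Block Gauss–Seidel methods and products of projections.** The closest earlier examples that we know concern Gaussian Gibbs samplers, whose rates are those of block Gauss–Seidel methods. Merging blocks can slow such a sampler [8]. Sun and Ye [9] exhibit a gap between cyclic and randomized coordinate descent that is quadratic in the number of blocks. Our factor $N^2$ has the same origin, namely the skew part of a triangular truncation.

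Our upper bound combines three known ideas: sector bounds for the numerical range of a product of projections [2, 10], logarithmic convexity of analytic semigroups [3], and stable decompositions in subspace correction [13]. Our use of fractional powers of a shift follows the use of fractional integration to build Ritt operators with one-point spectrum [5].

### 1.2. Contributions

All results concern the behavior near a nondegenerate local minimizer, as defined in section 2.

- For every $N\ge3$ and $\eta>0$, we construct a problem on which the local rate of ALS is at most $\eta$ and that of iHOOI is at least $1-\eta$. The singular value ratios in the gap assumption of [14] are at most $\eta$ at the minimizer, so strengthening that assumption does not help (Theorem 4.3).
- We bound the number of iHOOI sweeps in terms of the number of ALS sweeps, the order and the accuracy. The bound does not depend on dimensions, ranks or gaps (Theorem 3.4).
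- For complete data and $N\ge3$, we show that this bound is attained up to an absolute constant, simultaneously in the order and the accuracy (Theorem 4.5).
- To obtain the examples, we show that every positive definite system with $N+1\ge4$ equal-sized blocks, whose first off-diagonal block is invertible, occurs as a direct summand of the Hessian of (1.1) (Lemma 4.1).

### 1.3. Notation and preliminaries

We write $\times_n$ for the mode-$n$ product and $\mathrm{unfold}_n$ for the mode-$n$ matricization. For a matrix $B$, $\sigma_i(B)$ is its $i$-th largest singular value, $\rho(B)$ is its spectral radius, and $\operatorname{Re}B=(B+B^*)/2$. We call $B$ *$\theta$-sectorial* if $\langle Bv,v\rangle$ lies in the closed sector $|\arg z|\le\theta$ for every complex $v$. Real spaces are complexified when needed. The imaginary unit is $\mathrm i$. Throughout, $0<\varepsilon\le1/e$ and $\ell=\log(1/\varepsilon)\ge1$.

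### 1.4. Outline

Section 2 describes and linearizes the algorithms. Section 3 proves the upper bound, section 4 gives the examples, and section 5 concludes. The appendix constructs the tensors.

## 2. Algorithms

### 2.1. The two sweeps

An **ALS sweep** minimizes $f$ over $\mathcal C$, and then over $A_1,\dots,A_N$ in turn without the orthogonality constraints. It orthonormalizes the factors, adjusting $\mathcal C$ to preserve the product. Finally it copies the product into the unobserved entries of $\mathcal X$.

An **iHOOI sweep** sets $A_n$, for $n=1,\dots,N$, to the $r_n$ leading left singular vectors of
$$G_n=\mathrm{unfold}_n(\mathcal X\times_{i\ne n}A_i^\top).$$
This minimizes $f$ jointly over $(\mathcal C,A_n)$. The sweep ends with the same imputation step.

Both sweeps act on the state consisting of $\mathcal X$ and the ranges of the $A_n$. We evaluate a state by $g(A,\mathcal X)=\min_{\mathcal C}f(\mathcal C,A,\mathcal X)$.

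### 2.2. Measures of speed

Fix a feasible point $(\bar{\mathcal C},\bar A,\bar{\mathcal X})$, and complete each $\bar A_n$ to an orthogonal matrix $(\bar A_n,\bar A_n^\perp)$. We use local coordinates $w=(c,Z_1,\dots,Z_N,\xi)$, where $\xi$ is supported on $\Omega^c$, and put
$$\mathcal L(w)=(\bar{\mathcal C}+c)\times_{n=1}^N(\bar A_n+\bar A_n^\perp Z_n),\qquad \varphi(w)=\tfrac12\|\mathcal L(w)-\bar{\mathcal X}-\xi\|_F^2 .$$
Let $\mathcal L_1,\mathcal L_2$ be the linear and quadratic parts of $\mathcal L$, and let $\mathcal R=\bar{\mathcal X}-\mathcal L(0)$. Then
$$\varphi(w)=\varphi(0)-\langle\mathcal R,\mathcal L_1(w)-\xi\rangle+\tfrac12\|\mathcal L_1(w)-\xi\|_F^2-\langle\mathcal R,\mathcal L_2(w)\rangle+O(\|w\|^3).\tag{2.1}$$

An *instance* is a problem (1.1) together with a nondegenerate local minimizer. This means that every unfolding of $\bar{\mathcal C}$ has full row rank, $\nabla\varphi(0)=0$, and $\nabla^2\varphi(0)\succ0$. Its *gap ratio* is $\max_n\sigma_{r_n+1}(\bar G_n)/\sigma_{r_n}(\bar G_n)$, where bars denote values at the minimizer.

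For either algorithm, define
$$\delta_k=\limsup_{(A^0,\mathcal X^0)\to(\bar A,\bar{\mathcal X})}\left(\frac{g(A^k,\mathcal X^k)-\bar g}{g(A^0,\mathcal X^0)-\bar g}\right)^{1/2},$$
over starting points with positive denominator. The *sweep count* and the *local rate* are
$$K(\varepsilon)=\min\{k:\delta_k\le\varepsilon\},\qquad \rho=\lim_{k\to\infty}\delta_k^{1/k}.$$
We mark them with the subscripts ALS and HOOI, the latter also covering iHOOI.

### 2.3. Linearization

Give the space of all $w$ the inner product $\nabla^2\varphi(0)$. Define the following subspaces:

- $V_0$ consists of the core directions $c$.
- For $1\le n\le N$, $V_n$ is spanned by the directions $Z_n$ and the core directions $\bar{\mathcal C}\times_nB$, $B\in\mathbb R^{r_n\times r_n}$.
- If entries are missing, $V_{N+1}$ consists of the directions $\xi$.

The number of subspaces is
$$J=N+1\ \text{ for complete data},\qquad J=N+2\ \text{ otherwise}.$$
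Let $Q_j$ be the orthogonal projection onto $V_j^\perp$. Let $\hat Q_n$ be the projection onto $(V_0+V_n)^\perp$ for $1\le n\le N$, and put $\hat Q_{N+1}=Q_{N+1}$. On $V_0^\perp$ define
$$S=Q_0Q_{J-1}\cdots Q_1,\qquad T=Q_0\hat Q_{J-1}\cdots\hat Q_1.\tag{2.2}$$

**Lemma 2.1.** *For every instance, $\delta_k=\|S^k\|$ for ALS and $\delta_k=\|T^k\|$ for iHOOI. In particular, $\rho_{\rm ALS}=\rho(S)$ and $\rho_{\rm HOOI}=\rho(T)$.*

*Proof.* Each step fixes $w=0$ and is continuous near it. For the ALS steps and the imputation, this holds because they solve linear least squares problems of full rank. For an iHOOI step, the range of $\bar A_n$ is a strict local maximizer of $\|A_n^\top\bar G_n\|_F^2$ among subspaces. It is therefore spanned by eigenvectors of $\bar G_n\bar G_n^\top$. Rotating one of them toward an eigenvector outside the range shows that its eigenvalue is strictly larger. Hence the dominant subspace is unique and varies continuously.

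Locally, each step minimizes $\varphi(\Psi(w,y))$ over $y$, for a smooth $\Psi$ with $\Psi(w,0)=w$. In the $A_n$-step of ALS, $\Psi$ translates $Z_n$ and replaces $\bar{\mathcal C}+c$ by $(\bar{\mathcal C}+c)\times_n(I+B)$. In the other steps it is a translation. The derivative $D_y\Psi(0,0)$ is injective, and its range $V$ is the corresponding $V_j$ or $V_0+V_n$.

Apply the implicit function theorem to $\nabla_y\varphi(\Psi(w,y))=0$. Since $\nabla\varphi(0)=0$, the derivative of the step maps $w$ to the point of $w+V$ orthogonal to $V$. Finally, $g-\bar g=\frac12\|Q_0w\|^2(1+o(1))$, and $Q_0$ identifies the states $(Z,\xi)$ with $V_0^\perp$. The claims follow by the chain rule. ∎

The $V_j$ span the whole space, so $\|S\|,\|T\|<1$. By the linear convergence theorem [6, Theorem 10.1.4], both methods converge locally, and the local rate is the supremum of the root convergence factors of the convergent sequences.

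**Proposition 2.2.** *If $\mathcal R=0$, then $S=T$.*

*Proof.* The Hessian form is $\|\mathcal L_1(w)-\xi\|_F^2$, and $c,Z_1,\dots,Z_N$ contribute mutually orthogonal terms to $\mathcal L_1(w)$. For fixed $\xi$, the optimal value of each of these variables is thus independent of the others. On $V_0^\perp$, the variable $c$ is already optimal. Hence step $n$ of either method only sets $Z_n$ to its optimal value. ∎

This agrees with the nearly identical convergence curves reported in [14] for exactly low-rank data.

## 3. Convergence Analysis

Fix an instance and let $B=I-S$. We show that fast convergence of ALS bounds $\|B^{-1}\|$, and that $\|B^{-1}\|$ controls iHOOI.

**Lemma 3.1.** *$B$ is $(\pi/2-\pi/J)$-sectorial. Consequently $\|e^{-zB}\|\le1$ whenever $|\arg z|\le\pi/J$.*

*Proof.* For $v\in V_0^\perp$, let $v_0=v$ and $v_j=Q_jv_{j-1}$ for $1\le j<J$. Put $p_j=v-v_j$. Then $p_0=0$ and $p_j-p_{j-1}\perp v_j$. Reading indices modulo $J$ in the second sum, we have
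$$\langle Bv,v\rangle=\sum_{j=1}^{J-1}\langle p_j-p_{j-1},v\rangle=\sum_{j=0}^{J-1}\langle p_j-p_{j-1},p_j\rangle .$$
By the discrete Fourier transform, this is a nonnegative combination of the numbers $1-e^{2\pi\mathrm ik/J}$. These lie in the stated sector. Thus $\operatorname{Re}(zB)\succeq0$ for $|\arg z|\le\pi/J$, which gives the second claim. ∎

**Lemma 3.2.** *Let $K=\max\{K_{\rm ALS}(\varepsilon),\ell\}$. Then $\|B^{-1}\|\le36K\ell^{-2/J}$.*

*Proof.* Let $P$ be a Poisson variable with mean $4K$. Then $e^{-4KB}=\mathbb E\,S^P$, and
$$\Pr(P<K)\le e^K\,\mathbb Ee^{-P}=e^{K-4K(1-1/e)}\le\varepsilon .$$
Hence $\|e^{-4KB}\|\le2\varepsilon$. It follows that $\|e^{-tB}\|\le16\varepsilon^4\le e^{-\ell}$ for all $t\ge16K$.

For unit vectors $x,y$, consider
$$u(z)=\log\big|\langle \exp(-16Kz^{2/J}B)x,y\rangle\big|+\frac{2\ell}{\pi}\operatorname{Re}\arcsin z$$
on the right half-plane with $[1,\infty)$ removed. This function is subharmonic and, by Lemma 3.1, bounded above. The boundary values of $\operatorname{Re}\arcsin z$ are $0$ on the imaginary axis and $\pi/2$ on the slit. So $\limsup u\le0$ at every finite boundary point, and the Phragmén–Lindelöf principle gives $u\le0$.

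Take $z=1/\ell$, by continuity if $\ell=1$. For $t_0=16K\ell^{-2/J}$ we get $\|e^{-t_0B}\|\le e^{-2/\pi}$. Therefore
$$\|B^{-1}\|\le\int_0^\infty\|e^{-tB}\|\,dt\le\frac{t_0}{1-e^{-2/\pi}}\le36K\ell^{-2/J}.\qquad∎$$

**Lemma 3.3.** *$\|T\|^2\le1-\big(J(J-1)\|B^{-1}\|\big)^{-1}$.*

*Proof.* Let $v\in V_0^\perp$ be a real unit vector and let $u=B^{-1}v$. The increments of one ALS sweep applied to $u$ give $v=u-Su=\sum_{j=0}^{J-1}d_j$, with $d_j\in V_j$ and
$$\sum_j\|d_j\|^2=\|u\|^2-\|u-v\|^2\le2\|B^{-1}\|.$$
Now let $v_0=v$ and $v_j=\hat Q_jv_{j-1}$. The squared norms of the increments of this sequence sum to at most $1-\|Tv\|^2$, so $\|v-v_j\|^2\le j(1-\|Tv\|^2)$. Since $d_j\perp v_j$ for every $j\ge0$,
$$1=\sum_{j=1}^{J-1}\langle d_j,v-v_j\rangle\le\big(2\|B^{-1}\|\big)^{1/2}\Big(\tfrac{J(J-1)}2\,(1-\|Tv\|^2)\Big)^{1/2}.\qquad∎$$

**Theorem 3.4 (Upper bound).** *For every instance and every $\varepsilon\le1/e$,*
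$$K_{\rm HOOI}(\varepsilon)\le72\,J^2\,\ell^{\,1-2/J}\max\{K_{\rm ALS}(\varepsilon),\ell\}.$$
*The exponent $1-2/J$ equals $(N-1)/(N+1)$ for complete data and $N/(N+2)$ otherwise.*

*Proof.* Lemma 3.3 gives $K_{\rm HOOI}(\varepsilon)\le\lceil2J(J-1)\|B^{-1}\|\ell\rceil$. Apply Lemma 3.2. ∎

## 4. Examples

### 4.1. From block matrices to tensors

Let $H=(H_{jl})_{j,l=0}^N$ be Hermitian positive definite, with blocks in $\mathbb C^{d\times d}$. Define $S(H)$ and $T(H)$ by (2.2), using the inner product $H$ and the $N+1$ coordinate blocks as subspaces. Thus $S(H)$ describes the block Gauss–Seidel method for $H$. Likewise, $T(H)$ is the block Gauss–Seidel iteration for the Schur complement $H/H_{00}$. Put
$$\gamma(H)=\max_{n\ge1}\|H_{00}^{-1/2}H_{0n}H_{nn}^{-1/2}\|<1 .$$

**Lemma 4.1.** *Let $N\ge3$ and let $H_{01}$ be invertible. There is a fully observed real instance of order $N$, with gap ratio $\gamma(H)$ and all dimensions equal to $2Nd+(N-1)(N-2)+2$, such that, up to an isometry,*
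$$S=S(H)\oplus S',\qquad T=T(H)\oplus T',\qquad\|S'\|\le\gamma(H).$$

The proof is in Appendix A.

**Remark (Missing entries).** Append zero slices to a fully observed instance in every mode, and delete any set of entries having at least two new indices. The tensors $\mathcal L_1(w)$ vanish on these entries, and $\mathcal R$ vanishes on all new entries. By (2.1), $\xi$ and the new rows of each $Z_n$ decouple from each other and from the old variables. Both linearized sweeps annihilate them. The rates, sweep counts and gap ratio are therefore unchanged. As more slices are appended, the fraction of deletable entries tends to one. Hence Theorems 4.3 and 4.5 below also hold with a sample ratio in any prescribed open subinterval of $(0,1)$.

Both examples use the matrix $F_\alpha=(I-Y)^\alpha$, defined by the binomial series. Here $Y$ is the $d\times d$ lower shift and $0<\alpha<1$.

**Lemma 4.2.**

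1. *$F_\alpha$ is $\alpha\pi/2$-sectorial, $\|F_\alpha\|\le2^\alpha$, and its only eigenvalue is $1$.*
2. *$\sigma_d(F_\alpha)\le\sqrt3\,d^{-\alpha}$.*
3. *$\|e^{-sF_\alpha}\|\le2^de^{-0.4s}$ for $s\ge0$.*

*Proof.* $F_\alpha$ is a unit lower triangular section of the Toeplitz matrix with symbol $(1-z)^\alpha$, $|z|=1$. The symbol has modulus at most $2^\alpha$ and takes values in the stated sector. This proves part 1.

The $k$-th entry of $F_\alpha^{-1}(1,\dots,1)^\top$ is $\prod_{1\le j<k}(1+\alpha/j)\ge k^\alpha$. Since $\sum_{k\le d}k^{2\alpha}\ge d^{2\alpha+1}/3$, part 2 follows.

On $|z|=1/2$ we have $\operatorname{Re}(1-z)^\alpha\ge\frac12\cos\frac\pi6>0.4$. So the $k$-th Taylor coefficient of $\exp(-s(1-z)^\alpha)$ has modulus at most $2^ke^{-0.4s}$. Summing over $k<d$ proves part 3. ∎

### 4.2. Separation of the local rates

**Theorem 4.3 (Fast ALS and slow HOOI).** *For every $N\ge3$ and $\eta\in(0,1)$ there is a fully observed instance of order $N$, with gap ratio at most $\eta$, such that*
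$$\rho_{\rm ALS}\le\eta\qquad\text{and}\qquad\rho_{\rm HOOI}\ge1-\eta .$$

**Remark.** This is consistent with Theorem 3.4 because $S$ is far from normal. ALS reaches its fast rate after a transient, whereas HOOI keeps its slow rate. The dimensions in this construction grow very quickly as $\eta\to0$.

*Proof.* Let $\kappa=\min\{\eta,1/7\}$ and $\alpha=\kappa^3/\pi$. Take the polar decomposition
$$(1-6\kappa^2)2^{-\alpha}F_\alpha=U\Delta,\qquad 0\prec\Delta\preceq(1-6\kappa^2)I .$$
If $Ux=\mu x$, then $x^*U\Delta x=\mu\,x^*\Delta x$. Hence $|\arg\mu|\le\kappa^3/2$ by Lemma 4.2, and $\|I-U\|\le\kappa^3/2$. Put $T_0=I-U\Delta$ and $T_1=I-U^*$. Then
$$(I-T_1)(I-T_0)=\Delta,\qquad\|T_1T_0\|\le\kappa^3,\qquad\rho(T_1)\le\kappa,\qquad\rho(T_0)\le6\kappa^2+\alpha\le\kappa .$$

*The block matrix.* For $\|C\|\le\kappa$, let
$$E(C)=\big((1-\kappa^2)(I-CC^*)-\Delta\big)^{1/2}\succeq2\kappa I .$$
The continuous map $C\mapsto\kappa^{-1}(\kappa^2CC^*-T_1T_0)E(C)^{-1}$ takes values of norm at most $(\kappa^4+\kappa^3)/(2\kappa^2)\le\kappa$. By Brouwer's theorem it has a fixed point $C$. With $E=E(C)$, this means
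$$\kappa^2CC^*-\kappa CE=T_1T_0 .\tag{4.1}$$
Define
$$H=\begin{pmatrix}I&-\kappa I&-C^*\\-\kappa I&I&\kappa C^*-E\\-C&\kappa C-E&I\end{pmatrix},\qquad\text{so that}\qquad H/H_{00}=\begin{pmatrix}(1-\kappa^2)I&-E\\-E&I-CC^*\end{pmatrix}.$$
Eliminating one more block leaves $\Delta/(1-\kappa^2)$, so $H\succ0$. Also $\gamma(H)=\kappa$. Append $N-2$ uncoupled identity blocks and apply Lemma 4.1. It remains to bound the two spectral radii for $H$.

*ALS.* One sweep maps $(a_1,a_2)$ to
$$a_1'=\kappa^2a_1+Ea_2,\qquad a_2'=\kappa Ca_1+CC^*a_2+(E-\kappa C)a_1' .$$
Let $\mu\ne\kappa^2$ be an eigenvalue. Eliminating $a_1$ shows that
$$\Pi(\mu)=(\mu-\kappa^2)(\mu I-CC^*)-\mu E^2+\kappa(\mu-1)CE$$
is singular. Now $\Pi$ is a monic quadratic matrix polynomial with $\Pi(1)=\Delta$ and, by (4.1), $\Pi(0)=T_1T_0$. These values determine it, so
$$\Pi(\mu)=(\mu I-T_1)(\mu I-T_0).$$
Thus $\rho(S(H))\le\kappa$. Since also $\|S'\|\le\kappa$, we obtain $\rho_{\rm ALS}\le\kappa$.

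*HOOI.* One Gauss–Seidel sweep for $H/H_{00}$ multiplies $a_2$ by
$$(1-\kappa^2)^{-1}(I-CC^*)^{-1}E^2=I-(1-\kappa^2)^{-1}(I-CC^*)^{-1}\Delta .$$
This matrix has a real eigenvalue at least $1-\lambda_{\min}(\Delta)/(1-\kappa^2)^2$. By Lemma 4.2, $\rho_{\rm HOOI}\ge1-\sqrt3\,d^{-\alpha}$. Take $d$ large. ∎

### 4.3. Sharpness of the upper bound

For a block matrix $H$, let $\Theta(H)=\sum_{j\ge l}H_{jl}$. This $d\times d$ matrix governs the Gauss–Seidel method near a singular system.

**Lemma 4.4.** *Let $H^0\succeq0$ have at least two block rows and kernel $\{(v,\dots,v):v\in\mathbb C^d\}$. For $h>0$ let $H^h=H^0+h\operatorname{diag}(0,\dots,0,I)$, and let $G_h$ be its block Gauss–Seidel iteration matrix. Then $H^h\succ0$ and $\Theta=\Theta(H^0)$ is invertible. As $h\to0$:*

1. *for every eigenvalue $z$ of $\Theta$, $G_h$ has an eigenvalue $1-h/z+o(h)$;*
2. *for every $t>0$, the norm of $G_h^{\lceil t/h\rceil}$ in the inner product $H^h$ tends to $\|e^{-t\Theta^{-1}}\|$.*

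*Proof.* Definiteness of $H^h$ is clear. Let $\mathbf 1=(I,\dots,I)^\top$. Let $D\succ0$ be the block diagonal of $H^0$, and let $L_h$ be the block lower triangular part of $H^h$, including the diagonal. Then $G_h=I-L_h^{-1}H^h$ and $\Theta=\mathbf 1^*L_0\mathbf 1$. Since $2\operatorname{Re}\Theta=\mathbf 1^*D\mathbf 1\succ0$, the matrix $\Theta$ is invertible.

The identity
$$H^0-G_0^*H^0G_0=(I-G_0)^*D(I-G_0)$$
shows that every eigenvalue of $G_0$ other than $1$ lies in the open unit disk. The eigenspace for $1$ is the range of $\mathbf 1$. This eigenvalue is semisimple, because $(I-G_0)w=\mathbf 1v$ implies $\Theta v=\mathbf 1^*H^0w=0$.

The two corresponding spectral subspaces of $G_h$ therefore have bases $U_h=\mathbf 1+O(h)$ and $W_h=W_0+O(h)$. Write $G_hU_h=U_hM_h$. Multiplying $H^hU_h=L_hU_h(I-M_h)$ by $\mathbf 1^*$ gives
$$M_h=I-h\Theta^{-1}+O(h^2),$$
which proves part 1.

In the basis $(h^{-1/2}U_h,W_h)$, the Gram matrix of $H^h$ tends to $\operatorname{diag}(I,W_0^*H^0W_0)\succ0$. In the same basis, $G_h^{\lceil t/h\rceil}$ tends to $\operatorname{diag}(e^{-t\Theta^{-1}},0)$. This proves part 2. ∎

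**Theorem 4.5 (Lower bound).** *There is an absolute constant $c>0$ such that, for every $N\ge3$ and $\varepsilon\le1/e$, some fully observed instance of order $N$ satisfies $K_{\rm ALS}(\varepsilon)\ge\ell$ and*
$$K_{\rm HOOI}(\varepsilon)\ge c\,N^2\,\ell^{\,(N-1)/(N+1)}\,K_{\rm ALS}(\varepsilon).$$
*Its dimensions are $O(N\ell+N^2)$, and $K_{\rm ALS}(\varepsilon)$ can be made arbitrarily large.*

*Proof.* Put $J=N+1$, $\alpha=1-2/J$ and $d=\lceil\ell\rceil$. Let
$$B_0=I+\tfrac1{10}d^\alpha F_\alpha,\qquad\Theta_0=B_0^{-1},\qquad t=50\,d^{2/J}.$$
By Lemma 4.2, $\operatorname{Re}B_0\succeq I$, both $B_0$ and $\Theta_0$ are $(\pi/2-\pi/J)$-sectorial, and
$$\|e^{-tB_0}\|\le2^de^{-2d}<\varepsilon .\tag{4.2}$$
We construct $H\succeq0$ with $\Theta(H)=\Theta_0$ such that $\Theta(H/H_{00})$ is a complex multiple of a Hermitian matrix.

*Step 1: a scalar family.* Let $\omega=e^{2\pi\mathrm i/J}$ and $\zeta=e^{2\pi\mathrm i/N}$. For $p\in[0,1]$ and $0\le j,l\le N$, define
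$$\Gamma(p)_{jl}=p\,\omega^{j-l}+(1-p)\,\omega^{l-j}+p(1-p)\,\zeta^{j-l}\,\mathbb 1_{\{j,l\ge1\}} .$$
This matrix is positive semidefinite and annihilates the all-ones vector. Its $(0,0)$ entry is $1$, and the Schur complement of that entry has entries
$$p(1-p)\Big(4\sin\tfrac{2\pi j}J\sin\tfrac{2\pi l}J+\zeta^{j-l}\Big),\qquad1\le j,l\le N .$$
We have $\sum_{0\le l\le j\le N}\omega^{j-l}=\frac J2(1+\mathrm i\cot\frac\pi J)$, and similarly for $\zeta$. Hence
$$\Theta(\Gamma(p))=z(p):=\tfrac J2\Big(1+\mathrm i(2p-1)\cot\tfrac\pi J\Big)+p(1-p)\tfrac N2\Big(1+\mathrm i\cot\tfrac\pi N\Big).$$
The sines above sum to $0$ and their squares sum to $J/2$, so
$$\Theta\big(\Gamma(p)/\Gamma(p)_{00}\big)=p(1-p)\chi,\qquad\chi:=J+\tfrac N2+\mathrm i\tfrac N2\cot\tfrac\pi N .$$

Let $\beta(p)=\operatorname{Im}z(p)/\operatorname{Re}z(p)$. By continuity, $\beta$ takes every value in $[-\cot\frac\pi J,\cot\frac\pi J]$. Moreover $\operatorname{Re}z(p)\le J$, and
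$$p(1-p)\le\tfrac1{16}\quad\Longrightarrow\quad|\beta(p)|\ge\frac{\sqrt3/2-1/16}{17/16}\cot\frac\pi J\ge\frac34 .\tag{4.3}$$

*Step 2: the block matrix.* Diagonalize the Hermitian and skew-Hermitian parts of $\Theta_0$ simultaneously by congruence. Since $\Theta_0$ is sectorial, this gives a basis $q_1,\dots,q_d$ and numbers $p_i\in[0,1]$ with $\Theta_0=\sum_iz(p_i)q_iq_i^*$. Set $H=\sum_i\Gamma(p_i)\otimes q_iq_i^*$. Then $H_{00}\succ0$, and because the $q_i$ form a basis,
$$\Theta(H)=\Theta_0,\qquad\Theta(H/H_{00})=\chi P,\qquad P:=\sum_ip_i(1-p_i)q_iq_i^* .$$

*Step 3: a lower bound for $\|P\|$.* By Lemma 4.2 there is a unit vector $v$ with $\|B_0v-v\|\le0.18$. Put $\pi_i=|q_i^*v|^2\operatorname{Re}z(p_i)$. Since $\|\Theta_0\|\le1$ and $\operatorname{Re}B_0\succeq I$,
$$\sum_i\pi_i=\operatorname{Re}v^*\Theta_0v\ge0.82,\qquad\sum_i\pi_i\big(1+\beta(p_i)^2\big)=v^*(\operatorname{Re}B_0)^{-1}v\le1 .$$
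By (4.3), the indices with $p_i(1-p_i)\le1/16$ have total weight at most $0.18\cdot16/9=0.32$. The remaining indices have weight at least $1/2$. Therefore $\|P\|\ge v^*Pv\ge1/(32J)$.

For $N\ge3$ we have $\cot(\pi/N)\ge N/(3\sqrt3)$. Thus $\operatorname{Im}\chi\ge J^2/19$, while $\operatorname{Re}\chi\le3J/2$. The eigenvalue $z=\chi\|P\|$ of $\Theta(H/H_{00})$ consequently satisfies
$$0<\operatorname{Re}(1/z)<2\cdot10^4/J^2 .\tag{4.4}$$

*Step 4: regularization.* Let $H^0=H+\delta(JI-\mathbf 1\mathbf 1^*)$ with $\delta>0$. Both $H^0$ and its Schur complement satisfy the hypothesis of Lemma 4.4. By continuity we can fix a small $\delta$ such that:

- (4.2) holds with $\Theta(H^0)^{-1}$ in place of $B_0$, in the form $\|e^{-t\Theta(H^0)^{-1}}\|<\varepsilon$;
- some eigenvalue $z$ of $\Theta(H^0/H^0_{00})$ satisfies (4.4);
- $H^0_{01}=H_{01}-\delta I$ is invertible.

Apply Lemma 4.1 to $H^h$ and let $h\to0$. Every principal submatrix of $H^0$ with two block rows is positive definite, so $\gamma(H^h)$ stays bounded away from $1$. Hence $\|S'^{\lceil t/h\rceil}\|\to0$. Also $\|S(H^h)^k\|\le\|G_h^k\|$. Part 2 of Lemma 4.4 now gives, for small $h$,
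$$K_{\rm ALS}(\varepsilon)\le\lceil t/h\rceil\le72\,\ell^{2/J}/h .$$
The matrices $G_h$ and $S(H^h)$ have the same nonzero eigenvalues, so part 1 shows that $K_{\rm ALS}(\varepsilon)\to\infty$.

The perturbation $hI$ passes unchanged to the last block of the Schur complement. Part 1 therefore gives $\rho_{\rm HOOI}\ge1-h\operatorname{Re}(1/z)+o(h)$. By (4.4), for small $h$,
$$K_{\rm HOOI}(\varepsilon)\ge\frac{\ell}{-\log\rho_{\rm HOOI}}\ge\frac{J^2\ell}{2\cdot10^4\,h}.$$
Dividing the two estimates completes the proof. ∎

## 5. Conclusions

Absorbing the core into the factor updates leaves the local behavior unchanged at an exact fit, but it can slow convergence otherwise. For every $N\ge3$, the local rate of HOOI can be arbitrarily close to one while that of ALS is arbitrarily close to zero. At finite accuracy, Theorems 3.4 and 4.5 show that, over fully observed instances of order $N\ge3$,
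$$\sup\frac{K_{\rm HOOI}(\varepsilon)}{\max\{K_{\rm ALS}(\varepsilon),\log(1/\varepsilon)\}}\ \asymp\ N^2\Big(\log\frac1\varepsilon\Big)^{\frac{N-1}{N+1}},$$
with absolute constants.

With missing entries, we have placed the exponent between $(N-1)/(N+1)$ and $N/(N+2)$, but have not determined it. Our minimizers are not claimed to be global, and our sampling patterns are constructed rather than random. We have not compared the quality of the solutions that the two methods reach from distant starting points.

## Appendix A. Proof of Lemma 4.1

A block diagonal change of variables preserves $\gamma(H)$, and it preserves $S(H)$ and $T(H)$ up to isometry. So we may assume that $H_{jj}=I$ for all $j$, and that $H_{01}=\operatorname{diag}(\kappa_1,\dots,\kappa_d)$ with $\kappa_i>0$.

We regard tensors as real multilinear forms, and complex vector spaces as real Euclidean spaces. For complex scalar variables $z_1,\dots,z_k$, a *pattern* $\pi$ specifies which of them are conjugated, and $z^\pi$ denotes the resulting product. Summing over $z\in\{1,\mathrm i\}^k$ gives
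$$\big\langle\operatorname{Re}(\lambda z^\pi),\operatorname{Re}(\mu z^{\pi'})\big\rangle=\begin{cases}2^{k-1}\operatorname{Re}(\bar\lambda\mu),&\pi'=\pi,\\2^{k-1}\operatorname{Re}(\lambda\mu),&\pi'\text{ is opposite to }\pi,\\0,&\text{otherwise.}\end{cases}\tag{A.1}$$

**The spaces.** Let $\mathbb X_1=\mathbb C^d$ and $\mathbb Y_1=\mathbb C$. For $n\ge2$, let $\mathbb X_n=\mathbb C$ and $\mathbb Y_n=\mathbb C^d$. In every mode there are $d$ pairs $(i,j)$ consisting of a coordinate of $\mathbb X_n$ and a coordinate of $\mathbb Y_n$. We index block $n$ of $H$ by these pairs, and omit an index that takes only one value.

Let $\Sigma$ be the set of labels $\sigma=(n,l,i,u)$, where $1\le l<n\le N$, $i$ is a coordinate of $\mathbb X_l$, and $u\in\{1,\mathrm i\}$. The $n$-th argument of our tensors is
$$(x_n,s_n,y_n)\in\mathbb X_n\oplus\mathbb R^\Sigma\oplus\mathbb Y_n .$$
This space has the dimension stated in the lemma. Let $\bar A_n$ span $\mathbb X_n\oplus\mathbb R^\Sigma$.

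**The core.** For a large number $\Lambda$, put
$$\bar{\mathcal C}=\Lambda\sum_{\sigma\in\Sigma}\prod_{k=1}^Ns_{k\sigma}+\sum_{\sigma=(n,l,i,u)}\tau_\sigma\operatorname{Re}(u\,\bar x_nx_{li})\prod_{k\ne n,l}s_{k\sigma},$$
where $\tau_\sigma=1/(\kappa_i\sqrt{2N-2})$ if $l=1$, and $\tau_\sigma=1$ otherwise.

Fix the argument in one mode $n$. The summands then become mutually orthogonal forms in the other $N-1$ arguments. Indeed, any two of them have $x$-variables in different sets of modes, or have different labels in a common mode, or are orthogonal by (A.1) and the choice of $(i,u)$. Their sum has squared norm
$$\sum_ib_{ni}^2|x_{ni}|^2+\sum_\sigma(\Lambda^2+O(1))\,s_{n\sigma}^2,\tag{A.2}$$
where the $b_{ni}>0$ do not depend on $\Lambda$, and $b_{1i}=1/\kappa_i$. In particular, every unfolding of $\bar{\mathcal C}$ has full row rank. We also need the following fact.

> **(O)** With its $n$-th argument fixed, $\bar{\mathcal C}$ is orthogonal to every form $\operatorname{Re}(\lambda\prod_{k\ne n}x_{ki_k})$.

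To see this, note that each summand either contains a label variable in a mode other than $n$, or else $N=3$ and it has the pattern $\bar xx$. In the latter case (A.1) applies.

**The residual.** Let $\nu=2^{-(N-1)/2}$ and define
$$\mathcal R_1=-\sqrt2\,\nu\operatorname{Re}(y_1x_2\cdots x_N),$$
$$\mathcal R_n=-\sqrt2\,\nu\,b_n\operatorname{Re}\Big((x_1^\top\overline{H_{0n}}\,y_n)\prod_{k\ne1,n}x_k\Big)\qquad(n\ge2),$$
$$\mathcal R_{nl}=-\sum_{\sigma=(n,l,i,u)}\frac{b_nb_{li}}{2\tau_\sigma}\sum_{j,j'}\operatorname{Re}\Big(u\,\overline{(H_{nl})_{j,(i,j')}}\;\bar y_{nj}\,y_{lj'}\Big)\prod_{k\ne n,l}s_{k\sigma}\qquad(n>l).$$
Set $\mathcal R=\sum_n\mathcal R_n+\sum_{n>l}\mathcal R_{nl}$ and $\mathcal M=\bar{\mathcal C}+\mathcal R$. Note that $\mathcal R$ does not depend on $\Lambda$.

Write $[Z_n]$ for substituting $Z_n^\top y_n$ for $(x_n,s_n)$. Then
$$\mathcal L_1=c+\sum_n\bar{\mathcal C}[Z_n],\qquad\mathcal L_2=\sum_nc[Z_n]+\sum_{n>l}\bar{\mathcal C}[Z_n][Z_l].$$
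Forms with $y$-variables in different sets of modes are orthogonal. Together with (O), this gives $\mathcal R\perp\mathcal L_1$, so $\nabla\varphi(0)=0$. By (2.1), the Hessian form is
$$\|c\|_F^2+\sum_n\|\bar{\mathcal C}[Z_n]\|_F^2-2\sum_n\langle\mathcal R_n,c[Z_n]\rangle-2\sum_{n>l}\langle\mathcal R_{nl},\bar{\mathcal C}[Z_n][Z_l]\rangle .\tag{A.3}$$

**Coordinates.** Split $Z_n^\top$ into a complex linear part, a conjugate linear part, and a part $Z_n^s$ with values in $\mathbb R^\Sigma$. We parametrize the first two by $a_n,a_n^-\in\mathbb C^d$, so that the $i$-th coordinate of $Z_n^\top y$ in $\mathbb X_n$ is
$$\frac1{\sqrt2\,b_{ni}}\sum_j\Big(a_n(i,j)\,y_j+\overline{a_n^-(i,j)\,y_j}\Big).$$
By (A.2),
$$\|\bar{\mathcal C}[Z_n]\|_F^2=\|a_n\|^2+\|a_n^-\|^2+\|a_n^s\|_F^2,$$
where $a_n^s$ is $Z_n^s$ with each row multiplied by a factor $\Lambda(1+o(1))$.

Split $c$ into the form $\nu\operatorname{Re}((a_0^*x_1)x_2\cdots x_N)$, the $N$ analogous forms in which only $x_n$ is conjugated and $a_0$ is replaced by $e_n\in\mathbb C^d$, and an orthogonal remainder $c'$. Since $N\ge3$, no two of these $N+1$ patterns are equal or opposite. Therefore
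$$\|c\|_F^2=\|a_0\|^2+\sum_n\|e_n\|^2+\|c'\|_F^2 .$$

**The couplings.** A complex linear substitution preserves a pattern, and a conjugate linear one changes its $n$-th place. Hence (A.1) gives
$$-\langle\mathcal R_n,c[Z_n]\rangle=\operatorname{Re}(a_0^*H_{0n}a_n)+\operatorname{Re}(e_n^*H_{0n}a_n^-)+O(\Lambda^{-1})\|c'\|\,\|a_n^s\| .$$
For $n=1$ this uses $1/b_{1i}=\kappa_i$.

Only the summands of $\bar{\mathcal C}$ whose labels belong to the pair $(n,l)$ contribute to the last term of (A.3). Among them, the products of a linear and a conjugate linear part have patterns orthogonal to that of $\mathcal R_{nl}$. The product of the two conjugate linear parts has the opposite pattern. By (A.1) its contribution carries the factor $u^2$, and it cancels in the sum over $u\in\{1,\mathrm i\}$. What remains is
$$-\langle\mathcal R_{nl},\bar{\mathcal C}[Z_n][Z_l]\rangle=\operatorname{Re}(a_n^*H_{nl}a_l)+O(\Lambda^{-1})\|a_n^s\|\,\|a_l^s\| .$$

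Thus (A.3) is exactly the direct sum of $a^*Ha$, where $a=(a_0,\dots,a_N)$, and a form in the remaining variables. By (O), the directions $\bar{\mathcal C}\times_nB$ have no $a_0$-component. Every $V_j$ therefore splits along this direct sum. Once the second form is positive definite, we obtain $S=S(H)\oplus S'$ and $T=T(H)\oplus T'$.

**The remaining variables.** As $\Lambda\to\infty$, the second form tends to
$$\sum_n\Big(\|e_n\|^2+2\operatorname{Re}(e_n^*H_{0n}a_n^-)+\|a_n^-\|^2\Big)+\|c'\|_F^2+\sum_n\|a_n^s\|_F^2 .$$
This is positive definite because $\gamma(H)<1$. So we have an instance for large $\Lambda$.

The normalized mode-$n$ slices of $\bar{\mathcal C}$ are orthonormal, and they converge to forms in which every term contains a label variable. Hence the subspace $\{\bar{\mathcal C}\times_nB\}$ converges to a subspace of the $c'$-directions, and the projections defining $S'$ converge as well.

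In the limit, $S'$ annihilates the variables $a_n^s$. On the pair $(e_n,a_n^-)$ it acts as the two-block iteration $Q_0Q_nQ_0$, whose norm is $\|H_{0n}\|^2$. Therefore $\|S'\|\to\gamma(H)^2<\gamma(H)$.

**The gap ratio.** The rows of $\bar G_n$ are those of $\mathrm{unfold}_n\bar{\mathcal C}$ and those of $\mathrm{unfold}_n\mathcal R_n$. By (O), the two row spaces are orthogonal. For large $\Lambda$, (A.2) shows that the smallest singular value of the first matrix is $\min_ib_{ni}$. By (A.1), the norm of the second is $1$ for $n=1$, and $b_n\|H_{0n}\|$ for $n\ge2$. In both cases
$$\sigma_{r_n+1}(\bar G_n)/\sigma_{r_n}(\bar G_n)=\|H_{0n}\|,$$
so the gap ratio is $\gamma(H)$. ∎
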